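\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{A short proof of the error bound for the Koopman Kalman Filter (KKF)}
\author{Claude}
\date{Autonomous unpublished manuscript}

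\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the $O(N^{-1/2})$ error bound of Olgu\'in, Osses and Ram\'irez for the Koopman Kalman Filter (KKF), where $N$ is the number of samples. The estimated states and covariances are a smooth function of a single empirical second-moment operator, so the bound follows from one concentration inequality and the mean value inequality. No perturbation estimate for the Koopman operator or for the Kalman recursion has to be computed. The bound holds for every $N\ge2$, with deterministic constants, and uniformly in the observations. We also examine the coercivity hypothesis of the theorem. It is incompatible with the Sobolev kernels of the original setting, so we prove the theorem without the Sobolev assumption, and we show by an example that the bound fails if coercivity is weakened to injectivity.
\end{abstract}

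\section{Introduction}

A filter reconstructs the state of a stochastic dynamical system from partial and noisy measurements. For linear systems, Kalman \cite{Kalman} solved this task with a recursion for a mean and a covariance. Nonlinear systems are usually treated by approximate methods, among them particle filters, whose error has the Monte Carlo order \cite{CrisanDoucet}.

Another approach is to make the system linear by enlarging the state space. The operator introduced by Koopman \cite{Koopman} describes nonlinear dynamics through their linear action on functions, and Extended Dynamic Mode Decomposition (EDMD) \cite{Williams} estimates this action from data. In a Reproducing Kernel Hilbert Space (RKHS), Song et al.\ \cite{Song} expressed conditional expectations through covariance operators. On that basis, Gebhardt et al.\ \cite{Gebhardt} developed the kernel Kalman rule, and Philipp et al.\ \cite{Philipp} studied the error of kernel EDMD (kEDMD).

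More recently, Olgu\'in, Osses and Ram\'irez \cite{KKF} analyzed the Koopman Kalman Filter (KKF), a Kalman recursion in an RKHS whose operators are estimated from $N$ samples. Their main result \cite[Theorem 5]{KKF} states that its state estimates and covariances are within $O(N^{-1/2})$ of those obtained with the exact operators. Their proof combines a term-by-term decomposition of the error of one Kalman step, a kEDMD bound from their earlier article \cite{OOR}, an induction in time, and a further estimate for the return to the state space.

The closest earlier argument that we know comes from ensemble Kalman filtering. Building on Le Gland, Monbet and Tran \cite{LeGland}, Kwiatkowski and Mandel \cite{KM} obtained the rate $N^{-1/2}$ in Hilbert spaces from a law of large numbers and explicit continuity estimates for the Kalman update, with the model operators known. Kalman filters with estimated finite-dimensional models were studied by Tsiamis, Matni and Pappas \cite{Tsiamis}.

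In this article, we prove the theorem of \cite{KKF} without any of its four intermediate estimates. All the inputs of the KKF can be read off one sample average, and the KKF is obtained from that average by finitely many smooth operations. Its error is therefore at most a constant times the error of the average. This principle is the classical delta method \cite[Chapter 3]{vdV}, and our contribution is to apply it to the whole construction at once. Apart from elementary calculus, the proof uses only Hoeffding's inequality in Hilbert spaces.

One point about the hypotheses needs care. The theorem of \cite{KKF} uses a coercivity constant for the covariance operator, while a standing assumption there makes the RKHS a Sobolev space. These two conditions cannot hold together. We do not exploit this conflict: we keep coercivity and drop the Sobolev assumption, which gives a stronger statement that has examples. We also show that the opposite choice gives a false statement.

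The article is arranged in the following way. Section 2 fixes the system and the operators. Section 3 contains (i) the definition of the filter, (ii) the error bound and its proof, and (iii) the analysis of the coercivity assumption. Section 4 compares the two proofs and describes the limits of the result, and Section 5 concludes.

\section{Preliminaries}

\subsection{Filtering problem}

Fix a finite horizon $T$ and consider the observed system
\[
\x_{k+1}=\mathbf f(\x_k,\mathbf w_k),\qquad \y_k=\mathbf g(\x_k,\mathbf v_k),
\]
where $(\mathbf w_k)$ and $(\mathbf v_k)$ are i.i.d.\ sequences, independent of each other and of $\x_0$. Write $\rho_{\mathbf f}(x,\cdot)$ and $\rho_{\mathbf g}(x,\cdot)$ for the laws of $\mathbf f(x,\mathbf w_0)$ and $\mathbf g(x,\mathbf v_0)$. As in \cite{KKF}, there are compact sets $\X\subset\R^n$ and $\Y\subset\R^p$ such that $\x_0\in\X$ and $\rho_{\mathbf f}(x,\X)=\rho_{\mathbf g}(x,\Y)=1$ for all $x\in\X$. The task is to estimate $\x_k$ from $\y_1,\dots,\y_k$.

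\subsection{Setting for the Koopman operators}

Let $\H$ be a real separable RKHS on $\X$ with a bounded measurable kernel $k_\X$ and feature map $\Phi(x)=k_\X(x,\cdot)$. For vectors $u,v$ in Hilbert spaces, $u\otimes v$ is the operator $h\mapsto\langle v,h\rangle u$. Its Hilbert--Schmidt norm is $\|u\otimes v\|_{\HS}=\|u\|\|v\|$. Operator norms carry no subscript.

Let $X$ have a given sampling law $\mu_\X$ on $\X$. Given $X=x$, let $X^+\sim\rho_{\mathbf f}(x,\cdot)$ and $Y\sim\rho_{\mathbf g}(x,\cdot)$. The covariance operators are
\begin{align*}
C_X&=\E[\Phi(X)\otimes\Phi(X)], & C_{XX^+}&=\E[\Phi(X)\otimes\Phi(X^+)],\\
C_{XY}&=\E[\Phi(X)\otimes Y], & C_{XX}&=\E[\Phi(X)\otimes X].
\end{align*}
The two Koopman operators and the lifting back operator act on $\psi\in\H$, $q\in\R^p$ and $s\in\R^n$ by
\[
(\U\psi)(x)=\int\psi(x')\,\rho_{\mathbf f}(x,dx'),\qquad
(\G q)(x)=\int\langle q,y\rangle\,\rho_{\mathbf g}(x,dy),\qquad
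(\B s)(x)=\langle s,x\rangle .
\]

\begin{assu}\label{as:one}
\begin{itemize}
\item[a)] The operators $\U$, $\G$ and $\B$ take values in $\H$.
\item[b)] The operator $C_X$ is coercive: there is $c_1>0$ with $\|C_X\psi\|\ge c_1\|\psi\|$ for all $\psi\in\H$.
\end{itemize}
\end{assu}

Since $C_X$ is self-adjoint, b) gives it a bounded inverse. By a) and the reproducing property,
\[
C_X\U\psi=\E[(\U\psi)(X)\Phi(X)]=\E[\psi(X^+)\Phi(X)]=C_{XX^+}\psi .
\]
The same computation applies to $\G$ and $\B$, so we have the standard formulas
\begin{equation}\label{eq:ops}
\U=C_X^{-1}C_{XX^+},\qquad \G=C_X^{-1}C_{XY},\qquad \B=C_X^{-1}C_{XX}.
\end{equation}

\section{Main results}

The results come in three parts. We first recall the exact filter and the KKF from \cite{KKF}. We then prove the error bound and deduce its consequences for the bias and the mean square error. The last part, which the proof does not use, explains the role of Assumption \ref{as:one}\,b).

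\subsection{Koopman Kalman Filter (KKF)}

For $1\le k\le T$, the noises of the embedded system are the bounded, centered random vectors
\[
\zeta_k=\Phi(\x_k)-\E[\Phi(\x_k)\mid\x_{k-1}],\qquad \nu_k=\y_k-\E[\y_k\mid\x_k].
\]
Denote their covariances by $\cQ_k$ and $\cR_k$. The following is the form in which \cite{KKF} uses its nondegeneracy condition on $\mathbf g$.

\begin{assu}\label{as:two}
The matrices $\cR_1,\dots,\cR_T$ are positive definite.
\end{assu}

Given observations $\y=(\y_1,\dots,\y_T)$, the \emph{exact filter} starts from $\hat\mu_0=\E\Phi(\x_0)$ and $\cP_0=\mathrm{Cov}\,\Phi(\x_0)$ and computes
\begin{equation}\label{eq:rec}
\begin{aligned}
\hat\mu_k^-&=\U^*\hat\mu_{k-1}, & \cP_k^-&=\U^*\cP_{k-1}\U+\cQ_k,\\
\S_k&=\G^*\cP_k^-\G+\cR_k, & \K_k&=\cP_k^-\G\S_k^{-1},\\
\hat\mu_k&=\hat\mu_k^-+\K_k(\y_k-\G^*\hat\mu_k^-), \qquad& \cP_k&=(I-\K_k\G^*)\cP_k^- .
\end{aligned}
\end{equation}
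Its outputs in the state space, for $0\le k\le T$, are
\begin{equation}\label{eq:out}
\hat\x_k=\B^*\hat\mu_k,\qquad \mathbf P_k=\B^*\cP_k\B .
\end{equation}
The recursion is well defined. Indeed, if $\cP_{k-1}\succeq0$, then $\S_k\succeq\cR_k\succ0$, and $\K_k\S_k=\cP_k^-\G$ gives the usual Joseph form
\[
\cP_k=(I-\K_k\G^*)\cP_k^-(I-\K_k\G^*)^*+\K_k\cR_k\K_k^*\succeq0 .
\]

The KKF uses $N\ge2$ samples of each of $(X,X^+,Y)$, $\x_0$, $\zeta_k$ and $\nu_k$. We record them as independent copies $Z_1,\dots,Z_N$ of one bounded random vector
\begin{equation}\label{eq:Z}
Z=\bigl(1,\ \Phi(X),\ \Phi(X^+),\ Y,\ X,\ \Phi(\x_0),\ \zeta_1,\dots,\zeta_T,\ \nu_1,\dots,\nu_T\bigr),
\end{equation}
with values in the Hilbert direct sum $\mathcal E$ of the corresponding spaces. The different families of samples may be drawn independently or coupled within each $Z_j$.

The \emph{KKF} is \eqref{eq:ops}--\eqref{eq:out} with the four covariance operators and $\hat\mu_0$ replaced by sample averages, and with $\cP_0$, $\cQ_k$ and $\cR_k$ replaced by sample covariances with denominator $N-1$. Its quantities carry an index $N$. If $C_X^N$ or $\S_{N,k}$ is singular, we use the Moore--Penrose inverse. For $C_X^N$ this is the inverse on the span of the sampled features, as in \cite{KKF}.

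\subsection{Error bound for the filtering algorithm}

We measure all the errors at once by
\[
e_N=\sup_{\y\in\Y^T}\ \max_{0\le k\le T}\Bigl(\|\hat\x_k-\hat\x_{N,k}\|+\|\mathbf P_k-\mathbf P_{N,k}\|+\|\hat\mu_k-\hat\mu_{N,k}\|+\|\cP_k-\cP_{N,k}\|\Bigr).
\]
This random variable is finite, because both filters are affine in $\y$ and $\Y$ is bounded. The only result that we quote is the following one.

\begin{lem}[Hoeffding's inequality, Pinelis {\cite[Theorem 3.5]{Pinelis}}]\label{lem:hoeffding}
Let $\xi_1,\dots,\xi_N$ be independent centered random vectors in a separable Hilbert space, with $\|\xi_j\|\le c$ almost surely. Then, for every $\varepsilon>0$,
\[
\P\Bigl(\Bigl\|\frac1N\sum_{j=1}^N\xi_j\Bigr\|\ge\varepsilon\Bigr)\le2\exp\Bigl(-\frac{N\varepsilon^2}{2c^2}\Bigr).
\]
\end{lem}

\begin{theo}[KKF error]\label{theo:main}
Let Assumptions \ref{as:one} and \ref{as:two} hold.
\begin{enumerate}
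\item For every $\delta\in(0,1)$ there is a deterministic constant $\Gamma_\delta$ such that
\[
\P\bigl(e_N\le\Gamma_\delta N^{-1/2}\bigr)\ge1-\delta\qquad\text{for all }N\ge2 .
\]
\item There are constants $a$ and $\Gamma$, independent of $N$ and $\delta$, such that the same inequality holds with $\Gamma\sqrt{\ln(2/\delta)}$ in place of $\Gamma_\delta$ whenever $N\ge a\ln(2/\delta)$.
\end{enumerate}
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:main}]
\textbf{Step 1 (One map gives both filters).} Set
\[
M=\E[Z\otimes Z],\qquad M_N=\frac1N\sum_{j=1}^NZ_j\otimes Z_j .
\]
For a Hilbert--Schmidt operator $A$ on $\mathcal E$ and two entries $u,v$ of \eqref{eq:Z}, let $A[u,v]$ be the corresponding block of $A$. Thus $M[u,v]=\E[u\otimes v]$ and $M[u,1]=\E u$. Given $A$ and $t\in(-1,1)$, run \eqref{eq:ops}--\eqref{eq:out} after replacing
\[
\E[u\otimes v]\ \text{ by }\ A[u,v],\qquad
\E u\ \text{ by }\ A[u,1],\qquad
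\mathrm{Cov}\,u\ \text{ by }\ \frac{A[u,u]-A[u,1]\otimes A[u,1]}{1-t}.
\]
Let $D$ be the set of pairs $(A,t)$ for which the resulting operators $C_X,\S_1,\dots,\S_T$, none of which involves $\y$, have bounded inverses. On $D\times\R^{pT}$, denote the resulting list $(\hat\x_k,\mathbf P_k,\hat\mu_k,\cP_k)_{k=0}^T$ by $F(A,t,\y)$, and give such lists the norm used in $e_N$.

By Assumption \ref{as:one}\,b) and Section 3.1, $(M,0)\in D$, and $F(M,0,\y)$ is the exact filter. If $(M_N,1/N)\in D$, then $F(M_N,1/N,\y)$ is the KKF, since $t=1/N$ produces the denominator $N-1$.

\medskip\noindent
\textbf{Step 2 (The map is smooth).} The map $F$ is a finite composition of bounded linear maps (blocks, sums and adjoints), bounded bilinear maps (products) and inversions. Inversion is $C^1$ on the open set of invertible operators. Hence $D$ is open and $F$ is $C^1$. The derivative of $F$, being continuous, is bounded on a neighborhood of the compact set $\{(M,0)\}\times\Y^T$. By the mean value inequality in $(A,t)$, there are therefore $r,L>0$ such that, whenever $\|A-M\|_{\HS}+|t|\le r$, we have $(A,t)\in D$ and
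\begin{equation}\label{eq:lip}
\sup_{\y\in\Y^T}\|F(A,t,\y)-F(M,0,\y)\|\le L\bigl(\|A-M\|_{\HS}+|t|\bigr).
\end{equation}

\medskip\noindent
\textbf{Step 3 (Concentration).} Choose $b\ge1$ with $\|Z\|^2\le b$ almost surely, so that $\|Z\otimes Z-M\|_{\HS}\le2b$. Put $\ell=\ln(2/\delta)$ and note that $N\ell\ge2\ln2>1$. By Lemma \ref{lem:hoeffding} in the space of Hilbert--Schmidt operators, with probability at least $1-\delta$,
\[
\|M_N-M\|_{\HS}+\frac1N\le b\sqrt{\frac{8\ell}{N}}+\sqrt{\frac{\ell}{N}}\le4b\sqrt{\frac\ell N}.
\]
If $N\ge(4b/r)^2\ell$, the right-hand side is at most $r$, and \eqref{eq:lip} gives $e_N\le4bL\sqrt{\ell/N}$. This proves point 2.

For fixed $\delta$, only finitely many values of $N$ remain. For each of them $\sqrt N e_N$ is a finite random variable, so it has a finite $(1-\delta)$-quantile. Taking for $\Gamma_\delta$ the largest of these quantiles and $4bL\sqrt\ell$ proves point 1.
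\end{proof}

\begin{rem}
Theorem 5 of \cite{KKF} asserts that the first two terms in $e_N$ are at most $C_{k,\delta}N^{-1/2}$, for some constants $C_{k,\delta}$. It does so for a given observation sequence, with probability at least $(1-\delta)^{4+2(T+1)}$, and for $N$ above a threshold depending on $\delta$. Point 1 contains this statement, with a higher probability and no threshold. The other two terms are the ones bounded in \cite[Theorem 4]{KKF}. Our proof uses only the boundedness of $\zeta_k$ and $\nu_k$ and Assumption \ref{as:two}, so it also applies if the laws of these noises are taken at prescribed states.
\end{rem}

Because the bound is uniform in $\y$, it can be integrated over the trajectory. With $\varepsilon=\Gamma_\delta N^{-1/2}$, and after squaring the second inequality, the next result gives the two estimates of \cite[Theorem 6]{KKF}.

\begin{cor}[Bias and mean square error]\label{cor:bias}
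Let Assumptions \ref{as:one} and \ref{as:two} hold, let the samples be independent of the trajectory, and take expectations over the trajectory only. On the event $\{e_N\le\varepsilon\}$, for $0\le k\le T$,
\[
\|\E[\hat\x_{N,k}-\x_k]\|\le\varepsilon,\qquad
\bigl(\E\|\hat\x_{N,k}-\x_k\|^2\bigr)^{1/2}\le\bigl(\E\|\hat\x_k-\x_k\|^2\bigr)^{1/2}+\varepsilon .
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
Both inequalities follow from the triangle inequality once $\E\hat\x_k=\E\x_k$ is known. The reproducing property gives
\[
\Phi(\x_k)=\U^*\Phi(\x_{k-1})+\zeta_k,\qquad \y_k=\G^*\Phi(\x_k)+\nu_k,\qquad \x_k=\B^*\Phi(\x_k).
\]
Hence $d_k=\E[\Phi(\x_k)-\hat\mu_k]$ satisfies $d_0=0$ and $d_k=(I-\K_k\G^*)\U^*d_{k-1}$. It follows that $\E[\x_k-\hat\x_k]=\B^*d_k=0$.
\end{proof}

\subsection{The coercivity assumption}

It is well known that $C_X$ has no bounded inverse on an infinite-dimensional RKHS; see, for instance, \cite{Klebanov}. We include the short argument because it determines how the theorem of \cite{KKF} can be read.

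\begin{prop}\label{prop:dim}
Assumption \ref{as:one}\,b) implies $\dim\H\le\|k_\X\|_\infty/c_1$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Since $C_X\succeq0$, coercivity gives $C_X\succeq c_1I$. For orthonormal $\psi_1,\dots,\psi_d\in\H$, Bessel's inequality yields
\[
dc_1\le\sum_{i=1}^d\langle C_X\psi_i,\psi_i\rangle=\E\sum_{i=1}^d\langle\Phi(X),\psi_i\rangle^2\le\|k_\X\|_\infty.\qedhere
\]
\end{proof}

Thus coercivity contradicts the assumption in \cite{KKF} that $\H$ is a Sobolev space, and its derivation from injectivity in \cite[Corollary 2]{OOR} is not correct. Without the Sobolev assumption there are natural examples. Assumption \ref{as:one} holds if $\X$ is finite, $\H$ contains every function on $\X$, and $\mu_\X$ has full support. It also holds for the kernel $(1+\langle x,x'\rangle)^d$, $d\ge1$, if $\mu_\X$ has a Lebesgue density, $\mathbf f$ is affine in the state, and $\E\,\mathbf g(\cdot,\mathbf v_0)$ is a polynomial of degree at most $d$.

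One might instead keep the Sobolev space and assume only that $C_X$ is injective. The bound is then false. The reason is that kEDMD interpolates noisy data, and such interpolants are known to be inconsistent \cite{Rakhlin}. The following example carries this phenomenon over to the filter.

\begin{prop}\label{prop:counter}
Let $n=p=T=1$, $\X=[0,1]$, $\Y=[-1,1]$ and $\x_0=0$. Let $\mu_\X$ and every $\rho_{\mathbf f}(x,\cdot)$ be uniform on $\X$, and let every $\rho_{\mathbf g}(x,\cdot)$ be uniform on $\Y$. Take $k_\X(x,x')=1+\min(x,x')$, whose RKHS is $H^1(0,1)$ with squared norm $\psi(0)^2+\int_0^1(\psi')^2$. Then $C_X$ is injective and Assumptions \ref{as:one}\,a) and \ref{as:two} hold. However, $\hat\x_{N,1}\to\hat\x_1$ in probability for at most one value of $\y_1\in\Y$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Here $\langle C_X\psi,\psi\rangle=\int_0^1\psi^2$, $\U\psi=\int_0^1\psi$, $\G=0$ and $\cR_1=1/3$, and the identity function belongs to $\H$. This gives the first claims. The exact gain is zero, so $\hat\x_1=1/2$.

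Let $(X_j,X_j^+,Y_j)$ be the samples, and identify $\B_N,\G_N:\R\to\H$ with functions. Almost surely the nodes $X_j$ are distinct points of $(0,1)$, so the functions $\Phi(X_j)$ are linearly independent. The empirical version of \eqref{eq:ops} then says that $\B_N$, $\G_N$ and $\U_N\psi$ are the elements of their span that take at $X_j$ the values $X_j$, $Y_j$ and $\psi(X_j^+)$, respectively.

Every function in this span is a multiple of $1+x$ up to the smallest node $X_J$, is affine between consecutive nodes, and is constant after the largest one. Consequently $|\G_N|\le1$, $\B_N(x)=x$ between the extreme nodes, and $(\U_N\psi)(0)=\psi(X_J^+)/(1+X_J)$. Since $\hat\mu_{N,0}=\Phi(0)$, we obtain
\[
\hat\x_{N,1}=\beta_N+\kappa_N(\y_1-\gamma_N),\qquad
\beta_N=\frac{\B_N(X_J^+)}{1+X_J},\qquad
\gamma_N=\frac{\G_N(X_J^+)}{1+X_J},
\]
where $\kappa_N=\B_N^*\K_{N,1}$ does not depend on $\y_1$, and $|\gamma_N|\le1$. The variable $X_J^+$ is uniform, and the extreme nodes tend to $0$ and $1$ in probability. Hence $\beta_N$ converges in law to the uniform distribution on $[0,1]$.

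Suppose that $\hat\x_{N,1}\to1/2$ in probability for two values of $\y_1$. Subtracting gives $\kappa_N\to0$ in probability, and then $\beta_N\to1/2$, a contradiction.
\end{proof}

\begin{rem}\label{rem:ridge}
The proof of Theorem \ref{theo:main} never uses $\dim\H<\infty$. Fix $\lambda>0$, and define the operators of both filters by \eqref{eq:ops} with $C_X+\lambda I$ and $C_X^N+\lambda I$ in place of $C_X$ and $C_X^N$. Since $C_X+\lambda I$ always has a bounded inverse, the same proof gives Theorem \ref{theo:main} for this regularized pair under Assumption \ref{as:two} alone. This includes Sobolev kernels. The constants and the limiting filter then depend on $\lambda$.
\end{rem}

\section{Discussion}

Step 2 takes the place of the Kalman error decomposition, the kEDMD bound, the induction and the lifting back estimates of \cite{KKF}. Each of these gives an explicit Lipschitz estimate for one part of the map $F$, whereas the theorem needs only the existence of a Lipschitz constant for $F$ near one point. Working near that point also controls the empirical quantities $\|\S_{N,k}^{-1}\|$ and $\|\hat\mu_{N,k}\|$, which appear inside the constants of the original proof.

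The price is that we give no formula for $r$ and $L$, which depend on the system, the kernel and $T$. The main theorem of \cite{KKF} asserts only that its constants exist, so nothing is lost there. The intermediate result \cite[Theorem 4]{KKF} also describes its constants as multiples of $\sqrt{\ln(2/\delta)}$. We recover this dependence in the range $N\ge a\ln(2/\delta)$ of point 2, and we do not claim it under the particular threshold written there.

Both proofs compare the KKF with the recursion \eqref{eq:rec}. In \cite{KKF}, $\hat\mu_k$ is also identified with $\E[\Phi(\x_k)\mid\y_1,\dots,\y_k]$. We do not use this identification, and it fails in general, because both filters are affine in the observations. For instance, if $\x_1$ is uniform on $\{-1,1\}$ and $\y_1=\x_1+\mathbf v_1$ with $\mathbf v_1$ uniform on $[-1/2,1/2]$, then $\E[\x_1\mid\y_1]=\operatorname{sign}\y_1$, which is not affine. Corollary \ref{cor:bias} is therefore a comparison with the exact filter and not with the Bayes estimator. Finally, the pseudocode in \cite[Algorithm 2]{KKF} evaluates $\mathbf f$ and $\Phi$ again at each step. It differs from the recursion analyzed there and here, and we make no claim about it.

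\section{Conclusion}

We proved the $O(N^{-1/2})$ error bound for the Koopman Kalman Filter by writing the filter as a smooth function of one sample average. The bound holds for all $N\ge2$ and uniformly in the observations. Its coercivity hypothesis restricts the unregularized filter to finite-dimensional feature spaces and cannot be replaced by injectivity. With a fixed regularization, the same proof gives the rate in infinite dimension, relative to the regularized exact filter.

\end{document}
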